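# The Price of Safety in Conservative Bandits Is Constant, Logarithmic or Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conservative bandits in which the running average of the observed outcomes must stay in an arbitrary closed set at all times, except with a small probability $\delta\ge 0$. This covers floors on the realized reward, mean-variance or CVaR, and caps on the realized variance. We determine the order of the extra regret caused by such a constraint over $T$ rounds, on every instance with a unique best arm, apart from two boundary cases. The price is $O(1)$, even for $\delta=0$, if the straight route from the default arm to the best arm is safe. It is $\Theta(\min\{T,\ln(1/\delta)\})$ if only a detour through mixtures of other arms is safe. It is $\Theta(T)$ if no route is safe. One reduction to unconstrained bandits attains all three orders without knowing the instance. For conservative mean-variance bandits, the regime is read off an explicit interval graph, for every conservativeness level $\alpha$. The constant in front of $\ln(1/\delta)$ can be exponential in $1/\sqrt\alpha$.

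## 1 Introduction

| Constraint | Source | Condition | Extra regret |
|---|---|---|---|
| Floor on expected reward | Wu et al. (2016) | $\delta>0$ | $O(\ln(1/\delta)+\ln\ln T)$ |
| Floor on realized reward | Du et al. (2021) | $\delta=0$ | $O(1)$ |
| Floor on realized mean-variance | Du et al. (2021) | $\delta=0$, $\alpha\mathrm{MV}_0>2$ | $O(1)$ |
| Any running-average constraint | This paper | Straight route safe | $O(1)$ |
| Any running-average constraint | This paper | Only a detour safe | $\Theta(\min\{T,\ln(1/\delta)\})$ |
| Any running-average constraint | This paper | No route safe | $\Theta(T)$ |

*Table 1: The price of safety. Factors that depend on the instance are omitted.*

A conservative bandit algorithm must learn the best arm while its accumulated results remain acceptable at every round. It is given a default arm that is known to be acceptable. The main question is how much regret this requirement adds.

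For a floor on the cumulative reward, Du, Wang and Huang (2021) gave an attractive answer. They wrap a standard algorithm in a worst-case check, meet the constraint on every sample path, and report an extra regret that depends neither on the horizon nor on a failure probability. They extend this to a mean-variance floor when the floor is loose enough, and they ask about other constraints. This paper determines how far their answer extends, and what replaces it elsewhere.

The difficulty is that common risk constraints are not convex. Suppose that a fund moves from a deposit to a stock. During the move its track record mixes the two return distributions, and mixing adds variance. The record can therefore be unacceptable halfway, although both products are acceptable. The fund may avoid this by passing through an intermediate product. However, once the record has moved far enough, a long run of deposit-like returns would pull it through the unacceptable region. The probability of such a run can be exponentially small in the length of the record, but the fund cannot rule it out. It must therefore build a record of length about $\ln(1/\delta)$ before it takes the detour.

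We prove that this picture describes every constraint on a running average. Our contributions are the following.

- We prove the trichotomy in Table 1. Its middle regime separates sure safety from high-probability safety: the price is finite for every $\delta>0$ and linear in $T$ for $\delta=0$.
- We give a reduction, DetourCB, that attains the optimal order in each regime. The lower bounds hold for all safe algorithms, including those tuned to the instance and the horizon.
- When the best arm is out of reach, we characterize the best attainable long-run performance, up to an arbitrarily small margin.
- For variance, mean-variance and CVaR constraints, we reduce the trichotomy to connectivity in a graph on the arms. This replaces the assumption $\alpha\mathrm{MV}_0>2$ by sharp conditions.

### 1.1 Related Work

**Conservative Bandit Literature.** Wu et al. (2016) introduced conservative bandits, and used a worst-case check in their adversarial algorithm. Later work treats linear models (Kazerouni et al. 2017), reinforcement learning (Yang et al. 2022), nonlinear contextual models (Deb et al. 2025) and uncertain baselines (Cheng 2026). The constraints in these papers are linear in the accumulated reward. The closest work is Du et al. (2021), and the first phase of our algorithm adapts their GenCB to non-convex sets.

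**Mean-variance and Risk-aware Bandit Literature.** Sani et al. (2012) and Vakili and Zhao (2016) study the mean-variance of the realized reward stream, including the variance caused by mixing arms. Cassel et al. (2018) treat general functions of the empirical distribution. These works impose no constraint during learning. Agrawal and Devanur (2014) allow convex constraints on the average outcome, which are met approximately.

**Safe Control Literature.** Steering a running average goes back to Blackwell (1956). Fournier et al. (2021) study steering that must remain inside a given set, in a known game against an adversary. We also borrow three general ideas: overriding unsafe actions (Alshiekh et al. 2018), keeping a way back (Moldovan and Abbeel 2012), and competing with the safely reachable region (Sui et al. 2015). To our knowledge, the trichotomy and its lower bounds are new.

## 2 Problem Formulation

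**Standard Bandit Problems.** There are arms $0,1,\dots,K$ with $K\ge1$. Outcomes lie in a known compact subset $\mathcal O$ of a separable Hilbert space, of diameter at most $1$. Let $\mathcal C$ be its closed convex hull. Arm $0$ is the default arm. Its outcomes lie in a known compact set $\mathcal O_0\subseteq\mathcal O$ with closed convex hull $\mathcal D$. A deterministic default is the case where $\mathcal O_0$ is one point.

An *instance* $\nu$ consists of any distribution $\nu_0$ on $\mathcal O_0$ and any distributions $\nu_1,\dots,\nu_K$ on $\mathcal O$. Let $\mu_i$ be the mean of $\nu_i$. For a probability vector $p$ on the arms, called a *mixture*, put $\mu_p=\sum_ip_i\mu_i$. Let $\mathcal P=\mathrm{conv}\{\mu_0,\dots,\mu_K\}$. In round $t$ the learner plays $A_t$ and observes a fresh outcome $X_t\sim\nu_{A_t}$. We write
$$\bar X_t=\frac1t\sum_{s\le t}X_s,\qquad z_t=\frac1t\sum_{s\le t}\mu_{A_s}\in\mathcal P .$$

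One arm $*$ is the best, and $N_i(t)$ counts the pulls of arm $i$. The regret $\mathcal R_t$ may be any function of these counts with two properties. It is at least a positive constant times $\sum_{i\ne*}N_i(t)$, and replacing one pull by another changes it by a bounded amount. The usual regret $\sum_i\Delta_iN_i(t)$ with positive gaps qualifies. So does the mean-variance regret of Section 4.

Let $\mathcal A_S$ be a standard, unconstrained algorithm. Let $Y_1,Y_2,\dots$ be its outcomes when it runs alone, with running averages $\bar Y_m$. We say that $\mathcal A_S$ *settles at* $x^*\in\mathcal P$ if, for some $a>0$, the time
$$\sigma=\min\{s\ge1:\ \|\bar Y_m-x^*\|\le m^{-a}\text{ for all }m\ge s\}$$
satisfies $\mathbb E\sigma^2<\infty$. Lemma 1 in the supplement shows that UCB settles at $\mu_*$ and has logarithmic regret, for any Lipschitz criterion with a unique best arm.

**Conservative Bandit Problems.** The constraint is given by a $1$-Lipschitz function $g:\mathcal C\to\mathbb R$ with $g\ge\gamma$ on $\mathcal D$, where $\gamma\in(0,1]$. An algorithm is *$\delta$-safe up to $T$* if, on every instance,
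$$\Pr\big[g(\bar X_t)\ge0\text{ for all }t\le T\big]\ge1-\delta. \tag{1}$$
It is *$\delta$-safe* if this holds with $T=\infty$. We take $\delta\in[0,1/3]$ and put $L=\ln(1/\delta)$, with $L=\infty$ for $\delta=0$. The *price* of an algorithm $\mathcal A$ on an instance is
$$\Pi_T(\mathcal A)=\max_{0\le t\le T}\big(\mathbb E\mathcal R_t(\mathcal A)-\mathbb E\mathcal R_t(\mathcal A_S)\big).$$

Every closed subset of $\mathcal C$ that contains a neighborhood of $\mathcal D$ in $\mathcal C$ has the form $\{g\ge0\}$: use its signed distance function. For rewards $r\in[0,1]$, the outcome $(r,r^2)/\sqrt2$ gives constraints on the realized mean and variance. The outcome $\mathbf 1[r\le\cdot]\in L^2[0,1]$ makes $\bar X_t$ the empirical distribution function.

## 3 A General Solution for Arbitrary Constraints

Two margins determine the price. The *direct margin* of $x\in\mathcal C$ is
$$W(x)=\min_{y\in\mathcal D,\ \theta\in[0,1]}g\big(\theta x+(1-\theta)y\big).$$
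For a deterministic default, this is the minimum of $g$ on the segment from $\mu_0$ to $x$. The *detour margin* of $x\in\mathcal P$ is
$$M(x)=\sup_{\pi}\ \min_{z\in\pi}g(z),$$
where $\pi$ ranges over polygonal paths in $\mathcal P$ from $\mu_0$ to $x$. The learner knows $W$, but $M$ depends on the unknown instance. We use two elementary properties.

**(P1)** Both margins are $1$-Lipschitz and at most $g$, and $W\le M$ on $\mathcal P$. For $W$, note that it is a minimum of $1$-Lipschitz functions. For $M$, append a segment to a path.

**(P2)** We have $W\ge\gamma$ on $\mathcal D$. Replacing $x$ by a convex combination of $x$ and a point of $\mathcal D$ does not decrease $W$, because it shrinks $\mathrm{conv}(\mathcal D\cup\{x\})$.

Algorithm 1 presents DetourCB. To *delegate* a round means to play the next arm chosen by $\mathcal A_S$ and give it the feedback. All other rounds are *overrides*, and $\mathcal A_S$ does not see them. The outcomes of the delegated rounds are thus $Y_1,Y_2,\dots$.

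The algorithm first tries the straight route. If that route is still blocked after time $L$, it estimates where $\mathcal A_S$ is heading and travels there along a safe polygon. It then hands over control, and returns along the same polygon if $\mathcal A_S$ drifts away.

> **Algorithm 1: DetourCB**
>
> **Input:** $\mathcal A_S$, $g$, $\mathcal D$, $\gamma$, $\delta$.
>
> **Direct phase.** Play arm $0$ in round $1$. In round $t\ge2$, delegate if $W(\bar X_{t-1})\ge1/t$. Otherwise play arm $0$, and end the direct phase if $t\ge L$.
>
> **Stages $j=1,2,\dots$** Let $t_j$ be the number of rounds played so far. Set
> $$k=\lceil\sqrt j\rceil,\quad \epsilon=\frac1{\lceil2k/\gamma\rceil},\quad n=\max\Big\{t_j,\ \big\lceil2\epsilon^{-3}\big(L+j+\ln(4K+4k+4)\big)\big\rceil\Big\}.$$
> The subroutine $\mathrm{Leg}(p)$, called at time $s$, draws arms independently from $p$ until time $s/\epsilon$. Let $p_0$ be the point mass on arm $0$.
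>
> 1. Play arm $0$ until time $(K+2)n/\epsilon$.
> 2. Play every arm $n$ times, and let $\hat\mu_i$ be the resulting sample means. Delegate $n$ rounds. Let $m_0$ be the total number of delegated rounds so far, and put $\hat x=\bar Y_{m_0}$.
> 3. Find mixtures $p_1,\dots,p_k$ such that $g\ge5\epsilon$ on the polygon $\hat\mu_{p_0},\hat\mu_{p_1},\dots,\hat\mu_{p_k},\hat x$. If there are none, start the next stage.
> 4. Run $\mathrm{Leg}(p_0),\dots,\mathrm{Leg}(p_k)$.
> 5. Delegate until the number $m$ of delegated rounds first satisfies $\|\bar Y_m-\hat x\|>\epsilon(1-1/\log_2m)$.
> 6. Run $\mathrm{Leg}(p_k),\dots,\mathrm{Leg}(p_0)$, and start the next stage.

The tolerance in Line 5 grows with $m$. This prevents very late retreats, whose cost would be proportional to the elapsed time. Our main result is as follows.

**Theorem 1 (trichotomy).** *DetourCB is $\delta$-safe. Fix an instance on which $\mathcal A_S$ settles at $\mu_*$ and has sublinear expected regret. For all sufficiently large $T$ and all sufficiently small $\delta\ge0$, both the price of DetourCB and the infimum of the prices of all algorithms that are $\delta$-safe up to $T$ are*
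$$\begin{cases}O(1)&\text{if }W(\mu_*)>0,\\[2pt] \Theta\big(\min\{T,\ln(1/\delta)\}\big)&\text{if }W(\mu_*)<0<M(\mu_*),\\[2pt] \Theta(T)&\text{if }M(\mu_*)<0.\end{cases}$$
*The constants and thresholds depend on the problem, the instance and $\mathcal A_S$, but not on $T$ or $\delta$.*

**Remark 1.** The cases $W(\mu_*)=0$ and $M(\mu_*)=0$ are not covered. In a family of constraints $g\ge b$, they exclude at most two values of $b$. Under the common choice $\delta=1/T$, the three prices are $O(1)$, $\Theta(\ln T)$ and $\Theta(T)$.

We prove the upper and lower bounds in turn. Throughout, $C$ denotes constants independent of $T$ and $\delta$. The only concentration bound needed is Fact 1 in the supplement.

### 3.1 Upper Bound

**Theorem 2.** *DetourCB is $\delta$-safe for every $\mathcal A_S$. Suppose that $\mathcal A_S$ settles at $x^*$, and let $N$ be the total number of overrides over all time.*

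*(a) If $W(x^*)>0$, then $\mathbb EN\le C$ for all $\delta\in[0,1/3]$.*

*(b) If $M(x^*)>0$ and $\delta>0$, then $N<\infty$ almost surely. If also $W(x^*)<0$, then $\mathbb EN\le CL$.*

*Proof.* Generate a stand-alone run of $\mathcal A_S$ in advance. Let the $m$-th delegated round copy its $m$-th step, and use independent randomness in all other rounds.

**Step 1: safety.** The direct phase maintains $W(\bar X_t)\ge0$. A delegated round moves the average by at most $1/t$, and a default round does not decrease $W$ by (P2).

Suppose that a stage starts with $W\ge0$. Line 1 preserves this. During Line 2, at most $t_j+(K+1)n\le(K+2)n$ outcomes have come from arms other than $0$. The average is therefore within $\epsilon\le\gamma$ of $\mathcal D$, and $W\ge0$ still holds. The first leg of Line 4 plays only arm $0$ and also preserves it. Any stage that ends does so within $\epsilon$ of $\mathcal D$, so every stage does start with $W\ge0$.

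Call a stage *accurate* if $\|\hat\mu_i-\mu_i\|\le\epsilon$ for all $i$. Call $\mathrm{Leg}(p)$, started at time $s$, *quiet* if
$$\Big\|\sum_{s<t\le u}(X_t-\mu_p)\Big\|\le\epsilon s\qquad\text{for all }s\le u\le s/\epsilon.$$
Since $s\ge n$, Fact 1 bounds the conditional failure probability of each estimate and each leg by $2e^{-n\epsilon^3/2}$. A stage has $K+1$ estimates and at most $2k+2$ legs. By the choice of $n$, the probability of any failure in stage $j$ is at most $\delta e^{-j}$. These bounds sum to at most $\delta$.

Assume that there is no failure. During each leg,
$$\Big\|\bar X_u-\frac su\bar X_s-\Big(1-\frac su\Big)\hat\mu_p\Big\|\le\frac su\,\epsilon+\Big(1-\frac su\Big)\epsilon=\epsilon. \tag{2}$$
Hence every leg ends within $2\epsilon$ of $\hat\mu_p$. Moreover, if it starts within distance $d$ of a segment with endpoint $\hat\mu_p$, it stays within $d+\epsilon$ of that segment. After its first leg, Line 4 therefore stays within $3\epsilon$ of the polygon.

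Let Line 5 start at time $s\ge m_0$. Up to and including its last round, $\|\bar Y_m-\hat x\|\le\epsilon+1/m\le2\epsilon$. At the corresponding time $u=s+m-m_0\ge m$,
$$u\bar X_u=s\bar X_s+(m-m_0)\hat x+m(\bar Y_m-\hat x).$$
Thus Line 5 stays within $4\epsilon$ of the segment $[\hat\mu_{p_k},\hat x]$. By (2), the first leg of Line 6 stays within $5\epsilon$ of that segment, and the other legs stay within $3\epsilon$ of the polygon. Since $g\ge5\epsilon$ on the polygon, (1) follows.

**Step 2: the direct phase.** Suppose that $W(x^*)=2\eta>0$, and put $\sigma_1=\max\{\sigma,\eta^{-1/a}\}$. Consider an override in round $t\ge2$ of the direct phase, after $m$ delegated rounds. The average $\bar X_{t-1}$ is a convex combination of $\bar Y_m$, with weight $m/(t-1)$, and a point of $\mathcal D$. Consequently
$$\frac1t>W(\bar X_{t-1})\ge\begin{cases}\eta&\text{if }m\ge\sigma_1,\\ \gamma-\sigma_1/(t-1)&\text{if }m<\sigma_1.\end{cases}$$
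In both cases $t\le C\sigma$. If the direct phase never ends, then $N\le C\sigma$. If it ends, then
$$L\le t_1\le C\sigma. \tag{3}$$

Now suppose that $\delta>0$. The direct phase then has at most $L+2$ overrides. At any time $t\ge\sigma+L+2$ in that phase,
$$\|\bar X_t-x^*\|\le\frac{L+2}t+(t-L-2)^{-a}.$$
If $W(x^*)<0$, the left side is at least $|W(x^*)|$, because $W(\bar X_t)\ge0$. In that case the phase ends, and
$$t_1\le C(\sigma+L). \tag{4}$$

**Step 3: the length of a stage.** Suppose that Line 5 ends at a delegated count $m\ge2\max\{m_0,\sigma\}$. Its stopping condition was false at $m'=\lfloor m/2\rfloor$. Hence
$$2(m/3)^{-a}\ge\|\bar Y_m-\bar Y_{m'}\|>\epsilon\Big(\frac1{\log_2m'}-\frac1{\log_2m}\Big)\ge\frac{\epsilon}{(\log_2m)^2},$$
which gives $m\le C\epsilon^{-2/a}$. So Line 5 either runs forever or takes at most $2m_0+2\sigma+C\epsilon^{-2/a}$ rounds.

Put $s_j=2(K+2)n\epsilon^{-(k+2)}$. Line 5, if reached, starts by time $s_j$. If the stage ends, then
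$$t_{j+1}\le\big(3s_j+2\sigma+C\epsilon^{-2/a}\big)\epsilon^{-(k+1)}.$$
Let $H_j=\max\{t_j,\sigma,L\}$. We have $n\le Cj\epsilon^{-3}H_j$, $k\le2\sqrt j$ and $1/\epsilon\le C\sqrt j$. All the factors above are $\exp(O(\sqrt j\ln(j+1)))$, so
$$s_j\le C2^{j/2}H_j,\qquad H_{j+1}\le C2^{j/2}H_j. \tag{5}$$
Also $t_j\ge2^j$, because $t_1\ge2$ and every stage at least doubles the time.

**Step 4: the last stage.** Suppose that $M(x^*)>0$, which also holds in case (a) by (P1). Fix a polygon in $\mathcal P$ from $\mu_0$ to $x^*$ with $k_0$ segments, on which $g\ge\eta>0$. Choose $j_0$ so that, in all stages $j\ge j_0$,
$$k\ge k_0,\qquad 6\epsilon\le\eta,\qquad 2^{-aj}\le\epsilon/4.$$

Consider an accurate stage with $j\ge j_0$ and $t_j\ge\sigma$. Since $m_0\ge n\ge t_j$, we have $\|\bar Y_m-x^*\|\le\epsilon/4$ for all $m\ge m_0$. Write the vertices of the fixed polygon as mixtures, repeating the last one as needed. Replace the means by their estimates and append $\hat x$. The resulting polygon is within $\epsilon$ of the fixed one, so Line 3 finds a solution. Whichever solution it takes, Line 5 never ends, because $\|\bar Y_m-\hat x\|\le\epsilon/2$ and $m\ge4$.

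Let $\sigma'$ be the supremum of $t_j$ over the inaccurate stages, with $\sigma'=0$ if there are none. Writing $\epsilon_j$ for the value of $\epsilon$ in stage $j$, Fact 1 gives
$$\mathbb E\sigma'^2\le\sum_{j\ge1}\ \sup_{n\ge2^j}2(K+1)n^2e^{-n\epsilon_j^2/2}\le C.$$
Put $\Sigma=\sigma+\sigma'$, so that $\mathbb E\Sigma^2\le C$. A stage with $j\ge j_0$ and $t_j>\Sigma$ never ends. If the stages begin at all, there is thus almost surely a last stage $J$, and $N\le s_J$. Together with Step 2, this proves that $N$ is finite almost surely.

**Step 5: the expected number of overrides.** If $J\le j_0$, then (5) gives $N\le CH_1$. If $J>j_0$, stage $J-1$ ended, so $2^{J-1}\le t_{J-1}\le\Sigma$. Then (5) gives $N\le C2^JH_{J-1}\le C\Sigma(\Sigma+L)$. In both cases,
$$N\le Ct_1+C\Sigma(\Sigma+L).$$
If $W(x^*)>0$, inequality (3) yields $N\le C\Sigma^2$. If $W(x^*)<0$, inequality (4) yields $N\le C\Sigma(\Sigma+L)$. Taking expectations completes the proof. ∎

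**Remark 2.** The proof uses $\mathcal A_S$ only through the sequence $(Y_m)$. The arms may therefore be feature vectors, super arms, or policies for i.i.d. contexts, and $\mathcal A_S$ may use extra feedback or a structural model. Safety holds even if that model is wrong.

### 3.2 Lower Bound

The next theorem shows that the two margins restrict every safe algorithm.

**Theorem 3.** *For each $\epsilon\in(0,1/2]$ there are constants $B>1$, $t_0$ and $\delta_0>0$ such that the following hold on every instance, for every algorithm that is $\delta$-safe up to $T\le\infty$.*

*(a) If $t_0\le t\le\gamma T/2$, then $\Pr[W(\bar X_t)\le-\epsilon]\le\delta B^t$.*

*(b) If $\delta\le\delta_0$ and $T\ge2t_0/\gamma$, then with probability at least $1-\epsilon$, we have $M(z_t)\ge-2\epsilon$ for all $t_0\le t\le T$.*

*Proof.* Choose an integer $t_0\ge16/\epsilon^2$ with $\sum_{t\ge t_0}2e^{-t\epsilon^2/2}\le\epsilon/2$. By Fact 1,
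$$\Pr\big[\|\bar X_t-z_t\|\le\epsilon\text{ for all }t\ge t_0\big]\ge1-\epsilon/2. \tag{6}$$
Let $Q\subseteq\mathcal O_0$ be a finite $(\epsilon/4)$-net of $\mathcal O_0$, and put $B=(2|Q|)^{2/\gamma}$.

(a) Consider a history of length $t$ with $W(\bar X_t)\le-\epsilon$. We first show that some short continuation by outcomes in $Q$ violates the constraint.

There are $\theta\in[0,1]$ and $y\in\mathcal D$ such that the point $x=\theta\bar X_t+(1-\theta)y$ has $g(x)\le-\epsilon$. Since $g(x)\ge\gamma-\theta$, we have $\theta\ge\gamma$. Put $u=\lceil t/\theta\rceil$. Then $u\le2t/\gamma\le T$ and $|t/u-\theta|\le1/t$.

Choose $y'\in\mathrm{conv}\,Q$ within $\epsilon/4$ of $y$. The sum of $u-t$ independent $Q$-valued variables with mean $y'$ has expected squared distance at most $u$ from $(u-t)y'$. Hence some sequence of $u-t$ points of $Q$ has a sum within $\sqrt u$ of $(u-t)y'$. (This is Maurey's sampling argument.) If these are the next outcomes, then
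$$\|\bar X_u-x\|\le\frac1t+\frac\epsilon4+\frac1{\sqrt t}<\epsilon,$$
and so $g(\bar X_u)<0$.

Now define $\nu_i'=\frac12\nu_i+\frac12\mathrm{Unif}(Q)$ for all $i$. This is a valid instance because $Q\subseteq\mathcal O_0$. Generate each outcome by first tossing a fair coin to select the component. With probability $2^{-t}$ the first $t$ coins select $\nu$. Conditionally on this, the history has its law under $\nu$. In each later round, any prescribed point of $Q$ appears with probability at least $1/(2|Q|)$, whichever arm is played. Safety on $\nu'$ therefore gives
$$\delta\ge(2|Q|)^{-2t/\gamma}\,\Pr\nolimits_\nu[W(\bar X_t)\le-\epsilon].$$

(b) Put $\delta_0=\epsilon/(2+2B^{t_0})$. With probability at least $1-\epsilon$, three events hold together: the event in (6), the constraint up to $T$, and $W(\bar X_{t_0})>-\epsilon$.

Consider the polygon $\mu_0,z_{t_0},z_{t_0+1},\dots,z_t$, which lies in $\mathcal P$. On its first segment, $g\ge W(z_{t_0})\ge-2\epsilon$. Every other segment has length at most $1/t_0\le\epsilon$, and $g\ge-\epsilon$ at its endpoints. Thus $g\ge-2\epsilon$ on the whole polygon, and $M(z_t)\ge-2\epsilon$. ∎

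*Proof of Theorem 1.* The first $t$ pulls of DetourCB and of $\mathcal A_S$ differ, as multisets, in at most $\min\{t,N\}$ entries. So the price is at most $C\min\{T,\mathbb EN\}$, and Theorem 2 gives all the upper bounds.

For the lower bounds we use
$$\sum_{i\ne*}N_i(t)\ge t\,\|z_t-\mu_*\|. \tag{7}$$

Suppose that $W(\mu_*)=-3\epsilon<0$. Here $\epsilon\le1/3$, because $g\ge\gamma-1$. Take
$$t=\Big\lfloor\min\Big\{\frac{\gamma T}2,\ \frac{L}{2\ln B}\Big\}\Big\rfloor.$$
For large $T$ and small $\delta$, we have $t\ge t_0$ and $\delta B^t\le\sqrt\delta\le1/4$. By Theorem 3(a) and (6), $W(z_t)\ge-2\epsilon$ with probability at least $1/2$. On that event, (P1) gives $\|z_t-\mu_*\|\ge\epsilon$. By (7), the expected regret at time $t$ is $\Omega(t)$, whereas that of $\mathcal A_S$ is $o(t)$. The price is therefore $\Omega(\min\{T,L\})$.

If $M(\mu_*)=-3\epsilon<0$, Theorem 3(b) and (P1) give $\|z_T-\mu_*\|\ge\epsilon$ with probability at least $1/2$. The same argument shows that the price is $\Omega(T)$. ∎

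**Remark 3.** The lower bounds use safety only on $\nu$ and $\nu'$. They therefore hold in any model class that contains both, such as models whose mean outcome is affine in the features of the arm. They also use the constraint only from time $t_0$ on, and $t_0$ may be enlarged. A fixed grace period does not change the classification.

### 3.3 Application to Problems with an Unreachable Best Arm

The constraint may exclude the best arm, or cut it off from the default. The same two margins then determine what can be learned. Let $U:\mathcal C\to\mathbb R$ be a $1$-Lipschitz objective. For $F\in\{W,M\}$ and $b\le\gamma$, define
$$V_F(b)=\max\{U(x):x\in\mathcal P,\ F(x)\ge b\}.$$

**Theorem 4.** *Let $0<\eta\le\gamma$. Put $F=W$ if $\delta=0$, and $F=M$ if $\delta>0$.*

*(a) There is a $\delta$-safe algorithm that, on every instance, has $\lim_tU(\bar X_t)\ge V_F(\eta)-\eta$ with probability at least $1-\eta$.*

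*(b) Every $0$-safe algorithm has $\limsup_tU(\bar X_t)\le V_W(0)$ almost surely. For all sufficiently small $\delta>0$, every $\delta$-safe algorithm has $\limsup_tU(\bar X_t)\le V_M(-\eta)$ with probability at least $1-\eta$.*

**Remark 4.** Up to an arbitrarily small margin, sure safety reaches exactly the mixtures that are visible from the default along safe straight lines. High-probability safety reaches the whole connected component of the default. The proofs of this theorem and the remaining ones are in the supplement.

### 3.4 Application to Reward and Risk Constraints

If $g$ is concave, then $W(x)=\min\{g(x),\min_{\mathcal D}g\}$. The margins $W$ and $M$ then have the sign of $g$, and the middle regime is empty. This explains why sure safety can have a constant price under a reward floor.

Common risk constraints have the opposite curvature. A variance cap and a mean-variance floor both give a convex $g$. So does a CVaR floor at level $q$, since the CVaR of a distribution function $G$ on $[0,1]$ is $\max_{v\in[0,1]}\{v-q^{-1}\int_0^vG\}$. For such constraints it suffices to travel from arm to arm. Define
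$$w_{ij}=\min_{x\in[\mu_i,\mu_j]}g(x).$$

**Theorem 5.** *Suppose that the default is deterministic and that all sublevel sets of $g$ are convex. Then*
$$W(\mu_*)=w_{0*},\qquad M(\mu_*)=\max_{0=i_0,i_1,\dots,i_\ell=*}\ \min_{1\le l\le\ell}w_{i_{l-1}i_l}.$$

**Remark 5.** Join two arms when all their mixtures are safe. Outside the boundary cases, the price is constant if the best arm is adjacent to the default. It is of order $\ln(1/\delta)$ if their distance in this graph is finite and at least two. It is linear if they are disconnected.

## 4 Conservative Mean-Variance Bandits

### 4.1 Problem Formulation for MV-CBP

We now consider the problem MV-CBP of Du et al. (2021), and also allow $\delta>0$. Rewards lie in $[0,1]$. Arm $i$ has mean reward $r_i$, variance $v_i$ and mean-variance $\mathrm{MV}_i=\rho r_i-v_i$, where $\rho>0$. The default pays a known constant $r_0>0$. Given $\alpha\in(0,1)$, the empirical mean-variance of all rewards received must stay at least $(1-\alpha)\mathrm{MV}_0$.

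We assume that a unique arm $*\ne0$ maximizes $\mathrm{MV}_i$. The regret is the cumulative form of the pseudo-regret of Sani et al. (2012):
$$\mathcal R_t=\sum_iN_i(t)(\mathrm{MV}_*-\mathrm{MV}_i)+\frac2t\sum_{i,j}N_i(t)N_j(t)(r_i-r_j)^2.$$
We take $\mathcal A_S$ to be the UCB algorithm of Lemma 1.

### 4.2 The Price of Safety for MV-CBP

Define the *headroom* $h_i=\mathrm{MV}_i-(1-\alpha)\mathrm{MV}_0$. To each arm with $h_i\ge0$, attach the interval
$$I_i=\big[r_i-\sqrt{h_i},\ r_i+\sqrt{h_i}\big].$$

**Theorem 6.** *For every $\alpha\in(0,1)$, and in the sense of Theorem 1, the optimal price for MV-CBP is:*

- *$O(1)$ if the interiors of $I_0$ and $I_*$ intersect;*
- *$\Theta(\min\{T,\ln(1/\delta)\})$ if $I_0\cap I_*=\emptyset$, but the two are joined by a chain of intervals whose consecutive interiors intersect;*
- *$\Theta(T)$ if $I_0$ and $I_*$ lie in different connected components of $\bigcup_iI_i$.*

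**Remark 6.** Since $h_*>h_0=\alpha\mathrm{MV}_0$, every instance is in the first regime once $\alpha\mathrm{MV}_0\ge1/4$. The earlier assumption $\alpha\mathrm{MV}_0>2$ therefore sees only this regime.

All three regimes occur at ordinary values of $\alpha$. Let $\rho=1$ and $r_0=1/4$. Let arm $1$ have mean $3/8$ and variance $1/8$, and let the best arm have mean $1/2$ and variance $0.249$. The values $\alpha=0.1$, $0.04$ and $0.01$ give the first, second and third regime, respectively. At $\alpha=0.04$, deleting the suboptimal arm $1$ makes the price linear.

For a reward floor, the known price grows like $1/\alpha$ (Wu et al. 2016). A detour can cost far more.

**Theorem 7.** *Let $\Gamma=r_*-r_0$, and suppose that $\Gamma\ge6\sqrt{h_*}$. For all sufficiently small $\delta>0$, every $\delta$-safe algorithm makes, in expectation, at least*
$$\frac{\Gamma}{40}\,2^{\Gamma/\sqrt{8h_*}}\,\ln\frac1\delta$$
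*suboptimal pulls within its first $O(\ln(1/\delta))$ rounds. In particular, as $\alpha\to0$, there are instances in the second regime with $K=\lceil1/\sqrt\alpha\rceil$ whose optimal price, for small $\delta$ and large $T$, is at least $2^{\Omega(1/\sqrt\alpha)}\ln(1/\delta)$.*

## 5 Conclusion and Future Works

For any constraint on a running average, two geometric margins decide whether safety costs a constant, a multiple of $\ln(1/\delta)$, or a constant fraction of the horizon. One reduction attains the optimal order in all three cases.

Several questions remain. We do not determine the exact constant in the middle regime or the price in the two boundary cases. Our upper bounds have large instance-dependent constants, and Line 3 of DetourCB is in general a non-convex search. It would also be interesting to treat constraints that depend on the order of the outcomes, such as drawdown limits.

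# Supplementary Material

## A Technical Tools

**Fact 1 (Pinelis 1994, Theorem 3.5).** *Let $(Z_m)$ be a martingale in a separable Hilbert space, with $Z_0=0$ and increments of norm at most $1$. Then, for all $n\ge1$ and $x>0$,*
$$\Pr\Big[\max_{m\le n}\|Z_m\|\ge x\Big]\le2e^{-x^2/(2n)}.$$

The next lemma is the standard UCB analysis (Auer et al. 2002; Cassel et al. 2018), with the moment bound that we need.

**Lemma 1.** *Let $U$ be $1$-Lipschitz on $\mathcal C$, and let $*$ be the unique maximizer of $U(\mu_i)$. At step $m$, play an arm maximizing $U(\hat\mu_i)+\sqrt{12\ln(2m)/N_i}$, where $\hat\mu_i$ and $N_i$ are its current sample mean and count. Unplayed arms have infinite index. This algorithm makes $O(\ln m)$ suboptimal pulls in expectation and settles at $\mu_*$ with $a=1/4$.*

*Proof.* Call step $m$ *bad* if, for some arm $i$ and some $l\le m$, the mean of its first $l$ outcomes is farther than $\sqrt{12\ln(2m)/l}$ from $\mu_i$. By Fact 1, this has probability at most $2(K+1)m(2m)^{-6}$. The last bad step $\beta$, taken to be $0$ if there is none, thus satisfies $\Pr[\beta\ge m]=O(m^{-4})$. Hence $\mathbb E\beta^3<\infty$.

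At any other step, an arm with gap $\Delta_i=U(\mu_*)-U(\mu_i)>0$ is played only if $N_i\le48\ln(2m)/\Delta_i^2$. So the first $m$ steps contain at most $\beta+C\ln(2m)$ suboptimal pulls.

Let $\beta'$ be the last $m$ with $\|\sum_{s\le m}(Y_s-\mu_{A_s})\|>m^{3/4}/2$, again $0$ if there is none. By Fact 1, all its moments are finite. For $m>\beta'$,
$$\|\bar Y_m-\mu_*\|\le\frac{\beta+C\ln(2m)}m+\frac{m^{-1/4}}2.$$
Therefore $\sigma\le\beta'+C(1+\beta^{4/3})$, which has a finite second moment. ∎

## B Proofs for the Applications

*Proof of Theorem 4.* (a) We run DetourCB with the following $\mathcal A_S$. It first pulls each arm $n$ times, where $2(K+1)e^{-n\eta^2/32}\le\eta$. Let $\hat F$ be the margin $F$ computed with the sample means in place of the true means. The algorithm chooses a mixture $p$ that maximizes $U(\hat\mu_p)$ subject to $\hat F(\hat\mu_p)\ge\eta/2$, and then samples from $p$ forever. The feasible set is compact and contains the default arm.

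With probability at least $1-\eta$, all estimates are within $\eta/4$ of their means. Polygons defined by the same mixtures under the true and estimated means are then pointwise within $\eta/4$. Hence $|\hat F(\hat\mu_q)-F(\mu_q)|\le\eta/4$ for every mixture $q$. In particular, a mixture attaining $V_F(\eta)$ is feasible. It follows that
$$U(\mu_p)\ge V_F(\eta)-\eta/2,\qquad F(\mu_p)\ge\eta/4.$$

By Fact 1 and the Borel–Cantelli lemma, almost surely $\|\bar Y_m-\mu_p\|\le m^{-1/4}$ for all large $m$. Condition on the whole stand-alone run. The proof of Theorem 2 then applies with $x^*=\mu_p$ and a deterministic $\sigma$, and shows that there are finitely many overrides. Thus $\bar X_t\to\mu_p$.

(b) By Fact 1, $\bar X_t-z_t\to0$ almost surely, so all limit points of $\bar X_t$ lie in $\mathcal P$. For $\delta=0$, apply Theorem 3(a) along a sequence $\epsilon\to0$. Almost surely, all limit points have $W\ge0$. For small $\delta>0$, apply Theorem 3(b) with $\epsilon=\eta/2$. ∎

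*Proof of Theorem 5.* The argument is in the spirit of the edge property of reverse convex programs (Hillestad and Jacobsen 1980). The formula for $W$ is its definition. A sequence of arms defines a polygon, so $M(\mu_*)$ is at least the stated maximum.

For the converse, fix $b<M(\mu_*)$ and join arms $i,j$ when $w_{ij}>b$. We must show that $0$ and $*$ are connected. The set $Z=\{g\le b\}$ is compact and convex, and we may assume that it is nonempty. Some polygon in $\mathcal P$ from $\mu_0$ to $\mu_*$ avoids $Z$. By strict separation, its $l$-th segment lies in an open half-space $\{f_l>0\}$ that misses $Z$, where $f_l$ is affine. The arms with $f_l(\mu_i)>0$ form a clique. The first clique contains $0$ and the last contains $*$. It remains to connect consecutive cliques.

The image of $\mathcal P$ under $(f_l,f_{l+1})$ is a convex polygon in the plane, possibly degenerate. It meets the open positive quadrant, because consecutive segments share a point. Starting at such a point, move in direction $(1,1)$ as far as the image allows. The boundary point reached is still in the quadrant, and it is a convex combination of the images of at most two arms $i,j$. So $f_l$ and $f_{l+1}$ are both positive at some $z\in[\mu_i,\mu_j]$.

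Each of these two affine functions is positive at an endpoint of this segment, and hence everywhere between that endpoint and $z$. If the endpoint is the same for both, it belongs to both cliques. Otherwise the whole segment misses $Z$, and it is an edge between the cliques. ∎

## C Proofs for MV-CBP

Use the outcome $(r,r^2)/\sqrt2$. Mean-variance is then a convex function $\mathrm{MV}(x)$ on $\mathcal C$, with a Lipschitz constant $\Lambda$ that depends only on $\rho$. We take $U=\mathrm{MV}/\Lambda$ and $g=(\mathrm{MV}-(1-\alpha)\mathrm{MV}_0)/\Lambda$. By the law of total variance, every mixture $p$ satisfies
$$\Lambda g(\mu_p)=\sum_ip_ih_i-\mathrm{Var}_{i\sim p}(r_i). \tag{8}$$

*Proof of Theorem 6.* The regret has the two properties required in Section 2. Its gaps are positive, its second term is nonnegative, and replacing one pull changes that term by at most $4$. By Lemma 1, Theorems 1 and 5 apply.

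By (8), the value of $\Lambda g$ along the segment $[\mu_i,\mu_j]$ is
$$(1-s)h_i+sh_j-s(1-s)(r_i-r_j)^2,\qquad s\in[0,1].$$
For $h_i,h_j\ge0$, we have
$$\inf_{0<s<1}\Big(\frac{h_i}s+\frac{h_j}{1-s}\Big)=\big(\sqrt{h_i}+\sqrt{h_j}\big)^2,$$
and the infimum is attained when both headrooms are positive. Thus $w_{ij}\ge0$ exactly when $I_i$ and $I_j$ are defined and intersect. Likewise, $w_{ij}>0$ exactly when their interiors intersect. By Theorem 5, the three cases of Theorem 6 are the three cases of Theorem 1. ∎

*Proof of Theorem 7.* Let $p(t)$ be the vector of pull frequencies at time $t$, and put $\bar r(t)=\sum_ip_i(t)r_i$. Let $\tau=\lfloor L/2\rfloor$. Apply the coin-tossing argument of Theorem 3(a), with $Q=\{\mu_0\}$ and $\tau$ further outcomes equal to $\mu_0$. It gives
$$\Pr\big[g\big((\bar X_\tau+\mu_0)/2\big)<0\big]\le4^\tau\delta\le(2/e)^L.$$
As $\delta\to0$, the following therefore hold together with probability tending to one:

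- the constraint is never violated;
- $g((\bar X_\tau+\mu_0)/2)\ge0$;
- $\|\bar X_t-z_t\|\le h_*/\Lambda$ for all $t\ge\tau$, by Fact 1.

Work on this event. Since $h_i\le h_*$ for all $i$, equation (8) shows that $\mathrm{Var}_{i\sim p}(r_i)\le2h_*$ for $p=p(t)$ with $t\ge\tau$, and also for $p=(p(\tau)+p_0)/2$.

An equal mixture of two distributions with means $x$ and $y$ has variance at least $(x-y)^2/4$. Apply this to $p(\tau)$ and $p_0$, and then to the two halves of the first $2t$ rounds. We obtain
$$|\bar r(\tau)-r_0|\le2\sqrt{2h_*},\qquad|\bar r(2t)-\bar r(t)|\le\sqrt{2h_*}\quad(t\ge\tau).$$

Put $\ell=\lfloor\Gamma/\sqrt{8h_*}\rfloor-2\ge0$. At time $2^\ell\tau$,
$$\bar r(2^\ell\tau)\le r_0+(\ell+2)\sqrt{2h_*}\le r_*-\Gamma/2.$$
Rewards lie in $[0,1]$, so at least $2^\ell\tau\Gamma/2$ pulls have been suboptimal. Since $2^\ell\ge2^{\Gamma/\sqrt{8h_*}}/8$, the expected number of suboptimal pulls is at least
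$$(1-o(1))\,\frac\Gamma{32}\,2^{\Gamma/\sqrt{8h_*}}\,L.$$
This proves the first claim.

For the second claim, let $\rho=1$, $r_0=1/4$, $\alpha\le1/288$ and $K=\lceil1/\sqrt\alpha\rceil$. Set $r_i=1/4+i/(4K)$. Set $v_i=r_i-1/4$ for $i<K$, and $v_K=(1-\alpha)/4$. Let arm $i$ pay $r_i\pm\sqrt{v_i}$ with equal probabilities. These values lie in $[0,1]$.

Arm $K$ is the best, with $h_*=\alpha/2$ and $\Gamma=1/4\ge6\sqrt{h_*}$. Every other arm has headroom $\alpha/4$ and gap $\alpha/4$. Consecutive means differ by at most $\sqrt\alpha/4$, so consecutive intervals overlap in their interiors. The intervals $I_0$ and $I_*$ are disjoint. The instance is therefore in the second regime.

By the first claim, the expected regret at time $2^\ell\tau$ is at least $\frac{\alpha}{640}\,2^{1/(8\sqrt\alpha)}L$. The expected regret of $\mathcal A_S$ at that time is $o(L)$ as $\delta\to0$. This gives the stated price. ∎
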